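# Minimax Policy Learning Under Runtime Confounding: Unrestricted Runtime Policies and Unknown Logging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under runtime confounding, a policy is learned from logs that record every confounder, but it must act without some of them. The regret bound of Kim et al. (2026) needs a policy class with finite entropy integral, and nuisance estimates whose errors multiply to $o_P(n^{-1/2})$. The first condition excludes the class of all runtime policies. The second involves $Q$-functions, which inherit the memory and the discontinuities of the policy. We replace both with smoothness conditions on the logger and the environment alone, using an estimator that splices the logs into one signed data set shared by all policies. We (1) bound the regret over every class of history-dependent runtime policies, (2) obtain root-$n$ learning and efficient evaluation down to the sharp smoothness threshold, with the overlap constant reduced from $\eta_g^{-T}$ to the optimal $\eta_g^{-T/2}$, and (3) determine the minimax regret against the best of all runtime policies, up to a logarithmic factor in one of its two terms.

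## 1 Introduction

A treatment rule may be trained on records containing variables that it cannot use once deployed. Coston et al. (2020) call this *runtime confounding*. In sequential problems it changes the form of good policies. Even when the full state is Markov, a rule that cannot see part of the state should consult its whole past to infer what is missing.

Kim et al. (2026) introduced the sequential problem. Their main theorem bounds the regret of a doubly robust learner by
$$\Delta_{\rm RTC}+O_P\big(C_\rho\mathcal J/\sqrt n\big)+o_P(n^{-1/2}).$$
Here $\Delta_{\rm RTC}$ is the value lost by hiding the confounders, $\mathcal J$ is the entropy integral of the policy class, and $C_\rho$ grows like $\sum_t\gamma^{t-1}\eta_g^{-t}$ in the overlap constant $\eta_g$. The hypotheses are restrictive in two ways. For the class of all runtime policies, which defines $\Delta_{\rm RTC}$, the integral $\mathcal J$ is infinite as soon as the first runtime covariate takes infinitely many values. The theorem also needs the errors of the fitted propensities and $Q$-functions to multiply to $o_P(n^{-1/2})$. For nuisances of Hölder smoothness $\alpha$ and $\beta$ in dimension $d$, minimax regression rates deliver this only if $\alpha\beta>d^2/4$. Moreover, the $Q$-function of a history-dependent policy need not be smooth at all.

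Product rates also underlie the bounds of Athey and Wager (2021) for one period and Sakaguchi (2024) for several. Bibaut et al. (2026) go beyond Donsker policy classes by a cross-fitted debiasing step when the environment is learnable. Lee et al. (2023) study online learning with latent states revealed in hindsight. For a single mean in a single period, the root-$n$ threshold is $\alpha+\beta=d/2$ (Robins et al., 2008, 2009). Higher-order estimators reach it under a covariate density bounded above and below (Liu et al., 2017; see also Zhang et al., 2026), as does double cross-fitting for the expected conditional covariance (Newey and Robins, 2018; McClean et al., 2024). These methods use smoothness of the outcome regression. Its sequential counterpart is the $Q$-function, so they do not cover the policies that runtime confounding calls for.

Our approach separates the history that drives the environment from the history that the policy remembers. The value is smooth in the first, however rough it is in the second. We therefore pass a policy's memory from one logged unit to nearby units, with signed weights whose bias is a product of two local approximation errors. Several ingredients are borrowed:

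- stitched and reusable trajectories (Fonteneau et al., 2013; Kearns et al., 1999);
- value functions of both state and memory (Baisero and Amato, 2022);
- sequential balancing (Viviano and Bradic, 2021);
- separate samples for the two nuisances (Newey and Robins, 2018);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- lower bounds by matching moments of the design (Zeng et al., 2024; Aronow and Lopatto, 2026).

Below, $\alpha$ is the smoothness of the logger, $\beta$ that of the environment, and $d$ the dimension of the state on which they depend. The paper makes three contributions.

1. *Policy learning.* For every class of runtime policies, the regret is at most the usual complexity term plus $n^{-(\alpha+\beta)/d}$, up to logarithms. The second term does not depend on the class. In the root-$n$ regime the leading constant is $R_{\max}(\sum_t\gamma^{2(t-1)}\eta_g^{-t})^{1/2}$ (Theorem 2). The exponent and the constant are both optimal (Theorem 4).
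2. *Off-policy evaluation.* If $\alpha+\beta>d/2$, the estimator attains the variance bound of Kim et al. (2026) for every measurable runtime policy. It needs no state density and no knowledge of $\alpha$ or $\beta$ (Theorem 1).
3. *Reaching the runtime gap.* Suppose the runtime trajectory has an $s$-smooth counterfactual density in dimension $d_X$, with $s\ge\beta$. The minimax regret in excess of $\Delta_{\rm RTC}$ is then $n^{-s/(2s+d_X)}+n^{-(\alpha+\beta)/d}$ in the non-Markov model, up to logarithms in the second term (Theorems 3 and 4).

## 2 Problem Setting

### 2.1 Notation

We observe $n\ge3$ independent copies of $O=(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$, where $S_t=(X_t,U_t)$ and $U_t$ is unavailable at deployment. Actions lie in a finite set $\mathcal A\supseteq\{0,1\}$, and $|R_t|\le R_{\max}$.

The history $H_t$ is everything that precedes $A_t$. The runtime history $H_t^X$ is $H_t$ with the $U$'s deleted. With $Y_t=(A_t,R_t,X_{t+1})$ we have $H^X_{t+1}=(H_t^X,Y_t)$. The logger $g_t(a\mid H_t)$ is unknown, as is the kernel $p_t$ of $(R_t,S_{t+1})$ given $(H_t,A_t)$. We write $\mathbb P_n$ for the sample mean and $\|\cdot\|_n$ for the $L^2(\mathbb P_n)$ norm.

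### 2.2 Target Parameters and Identification

Let $\Pi_X$ contain all measurable policies $\pi_t(\cdot\mid H_t^X)$, and let $J(\pi)=\mathbb E_\pi\sum_t\gamma^{t-1}R_t$ with $\gamma\in[0,1]$. We keep the identification conditions of Kim et al. (2026).

- **(Id1)** Given $H_t$, the action $A_t$ is independent of all subsequent counterfactual rewards and states.
- **(Id2)** Observed rewards and states equal their counterfactual versions at the observed actions.
- **(Id3)** $g_t(a\mid H_t)\ge\eta_g>0$ for all $a$ and $t$.

Then $J(\pi)$ is the value of running $\pi$ against the kernels $p_t$. Let $Q_t^\pi(H_t,a)$ and $V_t^\pi(H_t)$ be the corresponding value functions, and put $\delta_t^\pi=R_t+\gamma V^\pi_{t+1}(H_{t+1})-Q_t^\pi(H_t,A_t)$.

For a time-$t$ runtime history $y$ with prefixes $y_u$ and actions $a_u$, put $\pi_{1:t}(y,a_t)=\prod_{u\le t}\pi_u(a_u\mid y_u)$. Let $\Omega_t=\prod_{u\le t}g_u(A_u\mid H_u)^{-1}$ and $\rho^\pi_{1:t}=\Omega_t\,\pi_{1:t}(H_t^X,A_t)$. The efficient influence function in the unrestricted model is (Kallus and Uehara, 2020; Kim et al., 2026)
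$$\varphi^\pi=V_1^\pi(H_1)-J(\pi)+\sum_t\gamma^{t-1}\rho^\pi_{1:t}\delta_t^\pi .$$

Let $J^\star$ be the optimal full-information value. For $\Pi\subseteq\Pi_X$ put $\Delta_\Pi=J^\star-\sup_\Pi J$, so that $\Delta_{\rm RTC}=\Delta_{\Pi_X}$. Let $\mathcal N(\epsilon)$ be the largest $L^2(\lambda)$ covering number of $\{\pi_{1:T}:\pi\in\Pi\}$ over probability measures $\lambda$, and define
$$\mathcal J(\delta)=\int_0^\delta\sqrt{\log 2\mathcal N(\epsilon)}\,d\epsilon,\qquad 
\mathcal R_n(\Pi)=\inf_{0\le\delta\le1}\Big\{\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{\log2\mathcal N(\epsilon)}\,d\epsilon\Big\}.$$
Thus $\mathcal R_n\le\mathcal J(1)/\sqrt n$, but $\mathcal R_n$ can tend to zero even when $\mathcal J(1)=\infty$. Suprema of random quantities over $\Pi$ are assumed measurable, as they are for countable $\Pi$.

## 3 Efficient Estimation and Policy Learning

Fix a known summary $Z_t=\zeta_t(H_t)\in[0,1]^{D_t}$ through which the logger and the environment depend on the past. One takes $Z_t=S_t$ in a Markov problem and a rescaled $H_t$ in general. Policies need not be functions of $Z_t$.

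Let $\mathcal H_t$ be a set containing $H_t$ almost surely. The $C^\beta$ norm on the cube is the maximum of the sup norms of all derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of top order. Write $\|f\|_\beta$ for the infimum of this norm over functions $F$ with $f=F\circ\zeta_t$ on $\mathcal H_t$.

For $\bar a=(a_t,\dots,a_T)$, let $\mathsf K_t^{\bar a}(\cdot\mid h)$ be the law of the runtime future $(R_t,X_{t+1},\dots,X_T,R_T)$ when the kernels are run from $H_t=h$ with actions $\bar a$. Our **estimation assumptions** are as follows, with $B\ge1$, $\alpha_t,\beta_t>0$ and $0<d_t\le D_t$.

- **(Sm1)** *Dimension.* For each $\epsilon\in(0,1]$, at most $B\epsilon^{-d_t}$ cubes of side $\epsilon$ cover $\zeta_t(\mathcal H_t)$.
- **(Sm2)** *Logger.* $\|g_t(a\mid\cdot)\|_{\alpha_t}\le B$ for all $a$.
- **(Sm3)** *Environment.* $\|h\mapsto\int f\,d\mathsf K_t^{\bar a}(\cdot\mid h)\|_{\beta_t}\le B$ for all $\bar a$ and all measurable $f$ with $|f|\le1$.

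None of these mentions a target policy. (Sm1) always holds with $d_t=D_t$ and $B=2^{D_t}$, and discrete coordinates need not count toward $d_t$. In a Markov problem, (Sm3) holds if the transition density, relative to some probability measure, is uniformly Hölder in the current state.

Let $\mathcal P$ be the set of laws satisfying (Id1)–(Id3) and (Sm1)–(Sm3), and put
$$\theta=\min_t\frac{\alpha_t+\beta_t}{d_t},\qquad \kappa_n=\frac{(\log n)^6}{n}.$$
Throughout, $c$ is a universal constant. The constant $C$ may depend on the parameters of the model, but never on $n$, $\Pi$ or the particular law.

**Construction.** Set $L=\lceil\log^2n\rceil$ and $m=3L^2$. At time $t$, let $p$ be the number of monomials of degree less than $D_t/2$ in $D_t$ variables. We first arrange the units into small groups that contain many disjoint interpolation rules.

**Lemma 1 (Stencils).** *Assume (Sm1). From $Z_{1t},\dots,Z_{nt}$ alone one can place all but $C\log^5n$ units into disjoint groups, each a disjoint union of $m$ nonempty sets of at most $p$ units, called stencils. One can also find coefficients $|c_{ij}|\le2$ such that, for every unit $i$, every stencil $\Lambda$ in its group, and every $0<\beta\le d_t/2$,*
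$$\Big|\sum_{j\in\Lambda}c_{ij}f(H_{jt})-f(H_{it})\Big|\le C\|f\|_\beta\,(\varrho_i^\beta+n^{-1}).\tag{1}$$
*Here $\varrho_i$ is the sup-norm diameter of the group of $i$, and $n^{-1}\sum_{i\ \rm grouped}\varrho_i^{d_t}\le C\kappa_n$.*

The proof is in Appendix A.1. To invert propensities with little bias we use a symmetrized geometric series, with indices taken modulo $L$:
$$\Psi(x_1,\dots,x_L)=\frac1L\sum_{k=1}^L\sum_{l=0}^L\prod_{r=1}^l(1-x_{k+r}).$$

> **Algorithm 1: Spliced policy learning.**
> Each unit $i$ carries a signed measure $\mu_{it}$ on runtime histories, starting from the point mass $\mu_{i1}$ at $X_{i1}$. For $t=1,\dots,T$:
>
> 1. **Group.** Apply Lemma 1. In each group, give the stencils three colors (modulo 3), with $L^2$ stencils per color. Split each color into $L$ batches of $L$ stencils. Put $I_i^a=\mathbb I[A_{it}=a]$.
> 2. **Invert.** For a unit $i$ of color $k$, let $\hat g^a_{il}$ be the average of $\sum_{j\in\Lambda}c_{ij}I_j^a$ over the $l$th batch of color $k+1$ in its group, clipped to $[\eta_g/2,3/2]$. Set $\hat\omega_i^a=\Psi(\hat g^a_{i1},\dots,\hat g^a_{iL})$.
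> 3. **Interpolate.** Let $n_a$ count the stencils of color $k+2$ in that group whose units all took action $a$. Give them weight $w^a_\Lambda=1/\max\{n_a,\eta_g^pL^2/2\}$, and give the other stencils of that color weight zero. Set $\mathsf S^a_{ij}=w_\Lambda^ac_{ij}$ for $j\in\Lambda$. All other $\mathsf S^a_{ij}$ are zero, as is $\hat\omega_i^a$ for ungrouped $i$.
> 4. **Splice.** For each $j$, with $a=A_{jt}$, set
> $$\nu_{jt}=\hat\omega_j^a\,\mu_{jt}+\sum_i(1-I_i^a\hat\omega_i^a)\,\mathsf S^a_{ij}\,\mu_{it}.$$
> For $t<T$, obtain $\mu_{j,t+1}$ by appending $Y_{jt}$ to every atom of $\nu_{jt}$.
>
> Return
> $$\hat J(\pi)=\frac1n\sum_{j=1}^n\sum_{t=1}^T\gamma^{t-1}R_{jt}\int\pi_{1:t}(y,A_{jt})\,\nu_{jt}(dy),$$
> and a policy $\hat\pi\in\Pi$ that maximizes $\hat J$ to within $1/n$.

The measures are computed once, and no $Q$-function is fitted. The algorithm does not use $\alpha_t$, $\beta_t$, $d_t$ or $B$.

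**Error Decomposition.** For a full history $h$ and a possibly unrelated runtime history $y$, define
$$q_t^\pi(h,y,a)=\sum_{\bar a:\,a_t=a}\int\pi_{1:T}(y,\bar a,z)\sum_{u\ge t}\gamma^{u-t}r_u\;\mathsf K_t^{\bar a}(dz\mid h).\tag{2}$$
Here $(y,\bar a,z)$ is the concatenated runtime trajectory and the $r_u$ are the rewards in $z$. This equals $\pi_{1:t}(y,a)$ times the expected return when the environment continues from $(h,a)$ and the policy continues from $(y,a)$. By (Sm3),
$$\|q_t^\pi(\cdot,y,a)\|_{\beta_t}\le C\quad\text{for all }\pi\in\Pi_X,\ y,\ a.\tag{3}$$

Put $v_t^\pi=\sum_aq_t^\pi$ and $v^\pi_{T+1}=0$. For each fixed $y$, the Bellman equation shows that
$$\varepsilon_t^\pi(O,y)=\pi_{1:t}(y,A_t)R_t+\gamma v^\pi_{t+1}\big(H_{t+1},(y,Y_t)\big)-q_t^\pi(H_t,y,A_t)$$
has mean zero given $(H_t,A_t)$. At the unit's own history, $\Omega_t\,\varepsilon_t^\pi(O,H^X_t)=\rho^\pi_{1:t}\delta_t^\pi$.

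Use the definition of $\varepsilon^\pi_t$ to substitute for $\pi_{1:t}R_t$ in $\hat J$, and regroup the terms by time. This gives
$$\hat J(\pi)-J(\pi)=(\mathbb P_n-\mathbb E)V_1^\pi+\sum_t\gamma^{t-1}\{\mathrm{Mart}_t(\pi)+\mathrm{Rem}_t(\pi)\},\tag{4}$$
where
$$\mathrm{Mart}_t=\frac1n\sum_j\int\varepsilon_t^\pi(O_j,\cdot)\,d\nu_{jt},\qquad
\mathrm{Rem}_t=\frac1n\sum_j\Big\{\int q^\pi_t(H_{jt},\cdot,A_{jt})\,d\nu_{jt}-\int v_t^\pi(H_{jt},\cdot)\,d\mu_{jt}\Big\}.$$
Let $f_{ia}^\pi(h)=\int q_t^\pi(h,y,a)\,\mu_{it}(dy)$. Since $\mathsf S^a_{ij}=0$ unless $A_{jt}=a$, Step 4 yields
$$\mathrm{Rem}_t(\pi)=\frac1n\sum_{a}\sum_i(1-I_i^a\hat\omega_i^a)\Big\{\sum_j\mathsf S^a_{ij}f^\pi_{ia}(H_{jt})-f^\pi_{ia}(H_{it})\Big\}.\tag{5}$$
Each summand is a propensity residual times the interpolation error of a smooth function, whatever the policy.

### 3.1 Efficient Off-Policy Evaluation

**Theorem 1 (Uniform evaluation).** *The following hold uniformly over $\mathcal P$.*

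*(a) For every $\Pi\subseteq\Pi_X$ and every $n$,*
$$\mathbb E\sup_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le C\mathcal R_n(\Pi)+C\kappa_n^\theta .$$

*(b) If $\theta>1/2$ and $\Pi$ is a fixed class with $\mathcal J(1)<\infty$, then*
$$\mathbb E\sup_{\pi\in\Pi}\big|\hat J(\pi)-J(\pi)-\mathbb P_n\varphi^\pi\big|=o(n^{-1/2}).$$

The proof is in Appendix A.3. For a single policy, (b) gives $\sqrt n(\hat J(\pi)-J(\pi))\rightsquigarrow N(0,\mathbb V[\varphi^\pi])$ for every $\pi\in\Pi_X$. This variance is the efficiency bound when no Markov restriction is imposed.

No regularity of $Q_t^\pi$ is involved. For example, let $T=2$, $R_1=0$ and $R_2=\mathbb I[A_2=1]$, and let the policy choose $A_2=1$ exactly when $X_1\in E$. Then $Q_1^\pi=\gamma\,\mathbb I[X_1\in E]$ for an arbitrary measurable set $E$.

### 3.2 Policy Learning under Runtime Confounding

Define
$$C_\star=R_{\max}\Big(\sum_{t=1}^T\gamma^{2(t-1)}\eta_g^{-t}\Big)^{1/2},\qquad \mathcal J_\star=|\mathcal A|^T\mathcal J(|\mathcal A|^{-T}).$$
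The quantity $\mathcal J_\star$ is an average of $\sqrt{\log2\mathcal N}$ and does not depend on $\eta_g$. It is at most $\sqrt{\log2|\Pi|}$ for a finite class. It is at most $c\sqrt{vT\log|\mathcal A|}$ if $\mathcal N(\epsilon)\le(e/\epsilon)^v$ with $v\ge1$.

**Theorem 2 (Regret).** *The following hold for Algorithm 1, uniformly over $\mathcal P$.*

*(a) For every $\Pi\subseteq\Pi_X$ and every $n$,*
$$J^\star-\mathbb EJ(\hat\pi)\le\Delta_\Pi+C\mathcal R_n(\Pi)+C\kappa_n^\theta .$$

*(b) If $\theta>1/2$ and $\Pi$ is a fixed class with $\mathcal J(1)<\infty$, then*
$$J^\star-\mathbb EJ(\hat\pi)\le\Delta_\Pi+\frac{c\,C_\star\mathcal J_\star}{\sqrt n}+o(n^{-1/2}).$$

The proof is in Appendix A.4. When $\gamma=1$ we have $C_\star\le\sqrt2R_{\max}\eta_g^{-T/2}$, whereas the constant of Kim et al. (2026) is of order $TR_{\max}\eta_g^{-T}$.

In a Markov problem, $\theta$ depends on the dimension of one state, however long the policy's memory. With a three-dimensional state and Lipschitz logger and transitions, $\theta=2/3$ and the regret is of order $n^{-1/2}$. The product of the minimax nuisance rates would be $n^{-2/5}$, even if $Q_t^\pi$ were a Lipschitz function of the current state.

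As in Athey and Wager (2021), the better constant comes from using variances in place of envelopes. It therefore also applies to the original estimator, without any smoothness.

**Corollary 1.** *Assume (Id1)–(Id3) and $\mathcal J(1)<\infty$. Let $\tilde\pi$ be the cross-fitted learner of Kim et al. (2026) over $\Pi$, with $\hat g_t\ge\eta_g$ and uniformly bounded $\hat q_t^\pi$. Suppose the uniform covering numbers of its fitted scores have a fixed bound with finite entropy integral. Suppose also that, at $\tilde\pi$ and at a best policy in $\Pi$, the errors $\|\hat g_t-g_t\|_2$ and $\|\hat q^\pi_t-Q_t^\pi\|_2$ are $o_P(1)$ with product $o_P(n^{-1/2})$. Then*
$$J^\star-J(\tilde\pi)\le\Delta_\Pi+\xi_n+o_P(n^{-1/2}),\qquad \mathbb E\xi_n\le cC_\star\mathcal J_\star/\sqrt n\ \text{ for large }n.$$

## 4 Reaching the Runtime Confounding Gap

We now compete with all of $\Pi_X$. Let $X_t\in[0,1]^{k_X}$ and $U_t\in[0,1]^{k_U}$, with $k_X,k_U\ge1$ and $k=k_X+k_U$. Let the rewards take the values $\pm R_{\max}$. We consider the *Markov model*, where $Z_t=S_t$ and $d_t=k$, and the *non-Markov model*, where $Z_t=H_t$ and $d_t=tk$.

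For $s>0$, let $\mathcal P_s\subseteq\mathcal P$ consist of the laws with the following property. Under each fixed action sequence, $(X_1,R_1,\dots,X_T,R_T)$ has a density, relative to Lebesgue times counting measure, whose $C^s$ norm in $(x_1,\dots,x_T)$ is at most $B$.

**Theorem 3 (All runtime policies).** *In either model there are finite classes $\Pi_n$, chosen without the data, for which Algorithm 1 satisfies*
$$J^\star-\mathbb EJ(\hat\pi)\le\Delta_{\rm RTC}+Cn^{-s/(2s+Tk_X)}+C\kappa_n^\theta\qquad\text{uniformly over }\mathcal P_s.$$

The proof is in Appendix A.5.

**Lower Bounds.** For a set of laws $\mathcal Q$, define
$$\mathfrak M_n(\Pi,\mathcal Q)=\inf_{\tilde\pi}\sup_{P\in\mathcal Q}\Big\{\sup_{\pi\in\Pi}J(\pi)-\mathbb EJ(\tilde\pi)\Big\}.$$
The learner $\tilde\pi$ sees the full logs and may return any runtime policy, inside $\Pi$ or not.

**Theorem 4 (Optimality).** *Let $\gamma>0$ and $\eta_g<1/|\mathcal A|$, and let $B$ exceed a constant depending on $T$, $k$ and $|\mathcal A|$.*

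*(a) In either model, if $\Pi$ contains the policies "always 0" and "always 1", then for every $s$,*
$$\mathfrak M_n(\Pi,\mathcal P_s)\ge C^{-1}n^{-\theta}(\log n)^{-C}.$$

*(b) In the non-Markov model, if $s\ge\max_t\beta_t$, then*
$$\mathfrak M_n(\Pi_X,\mathcal P_s)\ge C^{-1}n^{-s/(2s+Tk_X)}.$$

*(c) In either model, for each integer $v\ge1$ there is a class of $2^v$ policies with*
$$\liminf_n\sqrt n\,\mathfrak M_n(\Pi,\mathcal P)\ge C_\star\sqrt v/10 .$$

The proof is in Appendix A.6. By (a), root-$n$ regret is impossible when $\theta<1/2$. By (c), Theorem 2(b) is sharp up to a universal constant for finite classes of a given size.

Parts (a) and (b) match Theorem 3. In the non-Markov model with $\alpha_t=\alpha$ and $\beta_t=\beta\le s$, the minimax regret in excess of $\Delta_{\rm RTC}$ is
$$n^{-\frac{s}{2s+Tk_X}}+n^{-\frac{\alpha+\beta}{T(k_X+k_U)}},$$
up to a logarithmic factor in the second term. The number of runtime confounders has no effect on the rate until the second term overtakes the first.

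## 5 Discussion

The cost of an unknown logger is set by the logger and the environment. It does not grow with the roughness, memory or number of the policies being compared, and this is what makes learning over all runtime policies possible.

Our smoothness conditions and the product-rate condition do not imply each other; Corollary 1 covers the latter. A logarithmic gap remains in the term $n^{-\theta}$, so the boundary case $\theta=1/2$ is not decided. The lower bound for the first term of Theorem 3 is proved only in the non-Markov model with $s\ge\max_t\beta_t$. The constants $C$ are large in the horizon and the dimension, and we report no experiments.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\phi_i\in[0,1]^p$ list the monomials of degree less than $D_t/2$ at $Z_{it}$, beginning with the constant 1. Put $\ell=\lceil p\log_2(pn)\rceil$ and $N=pm\ell\le C\log^5n$.

**Step 1: Any $N$ units contain a group.** Call a *basis* any list of $p$ vectors chosen from the $\phi_i$ of the available units and the padding vectors $e_1/n,\dots,e_p/n$. Its volume is the absolute value of its determinant.

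While some unit is available, the maximal volume lies between $n^{-(p-1)}$ and $p^{p/2}$. The padding alone has volume $n^{-p}$, so a maximal basis uses at least one unit. Choose a maximal basis, make its units unavailable, and repeat $m\ell$ times.

The resulting volumes are nonincreasing, and the first exceeds the last by a factor of at most $(pn)^p\le2^\ell$. Split the sequence into $\ell$ runs of length $m$. In some run, the last volume is at least half the first. The unit sets of that run are the stencils, and their union is the group.

Expand $\phi_i$, for $i$ in the group, in any basis of the run. By Cramer's rule, each coefficient is a ratio of determinants. The numerator is at most the first volume of the run, because all its vectors were available then. So every coefficient is at most 2 in absolute value. Dropping the padding vectors gives
$$\Big\|\phi_i-\sum_{j\in\Lambda}c_{ij}\phi_j\Big\|_\infty\le2/n.$$

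Write $f=F\circ\zeta_t$. The Taylor polynomial of $F$ at $Z_{it}$ of degree $\lceil\beta\rceil-1<D_t/2$ has coefficients bounded by $C\|F\|_{C^\beta}$. Its error on the group is at most $C\|F\|_{C^\beta}\varrho_i^\beta$. This proves (1).

**Step 2: The groups are small.** While $r\ge N$ units are ungrouped, take $N$ of them with least diameter and extract one group by Step 1. The others remain ungrouped.

If $BN/r<1$, (Sm1) covers all points by at most $r/N$ cubes of side $(BN/r)^{1/d_t}$, and one cube contains $N$ ungrouped units. So the new group $G$ has diameter $\varrho$ with $\varrho^{d_t}\le BN/r$. This bound is trivial if $BN/r\ge1$. Since $|G|/r\le\sum_{l=r-|G|+1}^r1/l$, summing over groups gives
$$\sum_i\varrho_i^{d_t}\le BN(1+\log n)\le Cn\kappa_n.$$
Fewer than $N$ units are left over. ∎

### A.2 Preliminaries

In the upper bounds we replace $\alpha_t$ and $\beta_t$ by their minima with $d_t/2$, which changes $B$ by a constant factor. If this alters $(\alpha_t+\beta_t)/d_t$, the new value still exceeds $1/2$. The corresponding power of $\kappa_n$ is then $o(n^{-1/2})$, and it is absorbed by $\mathcal R_n\ge\sqrt{(\log2)/n}$. By Lemma 1 and Jensen's inequality,
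$$\frac1n\sum_i\varrho_i^{u}\le C\kappa_n^{u/d_t}\qquad(0<u\le d_t).\tag{6}$$

Let $\mathcal F_t=\sigma(H_{it}:i\le n)$ and $\mathcal G_t=\sigma(H_{it},A_{it}:i\le n)$. The time-$t$ groups and the $\mu_{it}$ are $\mathcal F_t$-measurable, and the $\nu_{it}$ are $\mathcal G_t$-measurable. Given either $\sigma$-field, the futures of different units are independent.

**Bounded weights.** The function $\Psi$ is affine in each argument. On $[\eta_g/2,3/2]^L$, each factor $1-x_r$ has modulus at most $1-\eta_g/2$. Each index lies in exactly $l$ of the cyclic windows of length $l$. Hence, on this set and for $g\in[\eta_g,1]$,
$$|\Psi|\le\frac2{\eta_g},\qquad|\partial_r\Psi|\le\frac4{\eta_g^2L},\qquad\Big|\Psi(g,\dots,g)-\frac1g\Big|=\frac{(1-g)^{L+1}}g\le\frac Cn.\tag{7}$$
Also $|\mathsf S^a_{ij}|\le C/m$, and groups have at most $pm$ units. So the coefficients in Step 4 of the algorithm have absolute row and column sums at most $C$. By induction, all $\mu_{it}$ and $\nu_{it}$ have total variation at most $C$. By (3), $\|f_{ia}^\pi\|_{\beta_t}\le C$.

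**Covering numbers.** Suppose $\xi_l^\pi=\int\pi_{1:T}\,d\lambda_l$ for finitely many signed measures $\lambda_l$ that do not depend on $\pi$ and have total variation at most $F_l$. Let $\|\xi\|^2=\sum_le_l\xi_l^2$ with weights $e_l\ge0$, and let $b=\|F\|$. By Cauchy–Schwarz,
$$\|\xi^\pi-\xi^{\pi'}\|\le b\,\|\pi_{1:T}-\pi'_{1:T}\|_{L^2(\lambda)},\qquad\lambda\propto\sum_le_lF_l|\lambda_l|.$$
So $\{\xi^\pi:\pi\in\Pi\}$ has radius at most $b$ and $u$-covering number at most $\mathcal N(u/b)$.

By (2), $q_t^\pi$ and $v_t^\pi$ have this form with $F_l\le C$. So does $\pi_{1:t}$: fix arbitrary future observations and sum $\pi_{1:T}$ over the $|\mathcal A|^{T-t}$ future action sequences. Hence so do $\varepsilon_t^\pi$ and the integrals of all these functions against measures of total variation at most $C$.

**Concentration.** We use symmetrization and two standard results (Boucheron et al., 2013, Chapters 6 and 13).

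McDiarmid's inequality states that a function of independent variables with bounded differences $c_j$ is, after centering, sub-Gaussian with variance factor $\sum_jc_j^2/4$.

For Dudley's bound, let $G$ be a centered random linear functional such that $|G(\xi)|\le\|\xi\|$ and $G(\xi)$ is sub-Gaussian with variance factor $\|\xi\|^2/n$. On a set of radius $r\le b$ with $u$-covering numbers at most $\mathcal N(u/b)$,
$$\mathbb E\sup|G|\le c\,b\min\big\{\mathcal R_n(\Pi),\ n^{-1/2}\mathcal J(r/b)\big\}.\tag{8}$$
The first alternative follows by stopping the chain at scale $b\delta$ and using $|G(\xi)|\le\|\xi\|$ below that scale. Rademacher averages are such functionals.

### A.3 Proof of Theorem 1

In Steps 1–3 we fix $t$ and $a$, drop them from the notation, and condition on $\mathcal F_t$. Write $g_i=g_t(a\mid H_{it})$ and $\omega_i=1/g_i$.

**Step 1: Inverse propensities.** Let $i$ be a grouped unit. Before clipping, $\hat g_{il}$ equals $g_i+b_{il}+\xi_{il}$, where $|b_{il}|\le C(\varrho_i^\alpha+n^{-1})$ by (1). The term $\xi_{il}$ is an average of $L$ independent centered variables bounded by $2p$.

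By Hoeffding's inequality, $|\xi_{il}|>\eta_g/2$ has probability at most $2e^{-L/C}\le C/n$. Off that event, clipping leaves $g_i+\xi_{il}$ unchanged. Since clipping is 1-Lipschitz,
$$|\mathbb E\hat g_{il}-g_i|\le C(\varrho_i^\alpha+n^{-1}),\qquad\mathbb E|\hat g_{il}-g_i|\le C(\varrho_i^\alpha+L^{-1/2}).$$
The batches are independent and $\Psi$ is affine in each argument, so $\mathbb E\hat\omega_i=\Psi(\mathbb E\hat g_{i1},\dots,\mathbb E\hat g_{iL})$. By (7),
$$|\mathbb E\hat\omega_i-\omega_i|\le C(\varrho_i^\alpha+n^{-1}),\qquad\mathbb E|\hat\omega_i-\omega_i|\le C(\varrho_i^\alpha+L^{-1/2}).\tag{9}$$

**Step 2: Mean of the remainder.** For a grouped unit $i$, let $\Lambda$ range over the $L^2$ stencils that it uses in Step 3 of the algorithm. For an ungrouped unit this range is empty. Put
$$x^\pi_{i\Lambda}=\sum_{j\in\Lambda}c_{ij}f_i^\pi(H_j)-f_i^\pi(H_i),\qquad G(x)=\frac1n\sum_{i,\Lambda}(1-I_i\hat\omega_i)\,w_\Lambda\, x_{i\Lambda}.$$
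The contribution of action $a$ to (5) is
$$G(x^\pi)-\frac1n\sum_i(1-I_i\hat\omega_i)\Big(1-\sum_\Lambda w_\Lambda\Big)f_i^\pi(H_i).$$

The units of a stencil all take action $a$ with probability at least $\eta_g^p$, independently across stencils. By Chernoff's bound, a grouped unit has $\sum_\Lambda w_\Lambda=1$ except with probability at most $\exp(-\eta_g^pL^2/8)\le C/n$. Counting the ungrouped units as well, the expected supremum of the second term over $\pi$ is at most $C\kappa_n$.

The variables $I_i$, $\hat\omega_i$ and $(w_\Lambda)$ depend on three different colors, so they are independent. The array $x^\pi$ is $\mathcal F_t$-measurable, and $|x^\pi_{i\Lambda}|\le C(\varrho_i^\beta+n^{-1})$ by (1). Since $\sum_\Lambda w_\Lambda\le1$, (9) and (6) give
$$\sup_\pi|\mathbb EG(x^\pi)|\le\frac Cn\sum_i(\varrho_i^\alpha+n^{-1})(\varrho_i^\beta+n^{-1})\le C\kappa_n^{(\alpha+\beta)/d}.$$

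**Step 3: Fluctuation of the remainder.** Let $\|x\|^2=(nm)^{-1}\sum_{i,\Lambda}x_{i\Lambda}^2$. Then $|G(x)|\le C\|x\|$, and $\sup_\pi\|x^\pi\|\le C\kappa_n^{\beta/d}$ by (6).

Change one indicator $I_j$, where $j$ lies in the stencil $\Lambda_j$. Only the group of $j$ is affected, in three ways:

- The factor $1-I_j\hat\omega_j$ changes by at most $C$.
- Each $\hat\omega_i$ changes by at most $C/m$, by (7), because one of its arguments moves by at most $2/L$.
- The weight $w_{\Lambda_j}$ changes by at most $C/m$, and each other $w_\Lambda$ by at most $C/m^2$.

So $G(x)$ changes by at most
$$c_j=\frac Cn\Big\{\frac1m\sum_\Lambda|x_{j\Lambda}|+\frac1m\sum_i|x_{i\Lambda_j}|+\frac1{m^2}\sum_{i,\Lambda}|x_{i\Lambda}|\Big\},$$
with all sums taken inside that group. A group has at most $pm$ units and a stencil has at most $p$. Cauchy–Schwarz therefore gives $\sum_jc_j^2\le C\|x\|^2/n$.

By McDiarmid's inequality, (8) applies to $(G-\mathbb EG)/C$. Combining this with Step 2 and summing over actions,
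$$\mathbb E\sup_\pi|\mathrm{Rem}_t(\pi)|\le C\kappa_n^{(\alpha_t+\beta_t)/d_t}+C\min\big\{\mathcal R_n(\Pi),\ n^{-1/2}\mathcal J(\kappa_n^{\beta_t/d_t})\big\}.\tag{10}$$

**Step 4: Part (a).** Given $\mathcal G_t$, the summands of $\mathrm{Mart}_t$ are independent and centered. Symmetrization and (8) give $\mathbb E\sup_\pi|\mathrm{Mart}_t|\le C\mathcal R_n$. The same argument applies to $(\mathbb P_n-\mathbb E)V_1^\pi$. Together with (4) and (10), this proves (a).

**Step 5: The spliced measures approach the importance weights.** Now assume the conditions of (b). Write $[y]$ for the point mass at $y$, and let
$$\mathsf D_{jt}=\nu_{jt}-\Omega_{jt}[H^X_{jt}].$$
This measure need not be small in total variation, so we test it only against the functions that it will meet. For $r\ge t$ and a tuple $(j_t,\dots,j_r)$ of units, put
$$f^\pi(y)=\varepsilon_r^\pi\big(O_{j_r},(y,Y_{j_t,t},\dots,Y_{j_{r-1},r-1})\big).$$
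Let $E_{jt}$ be the supremum of $|\int f^\pi d\mathsf D_{jt}|$ over $\pi\in\Pi$ and all tuples with $j_t=j$. Then $E_{jt}\le C$. We show by induction that $\bar E_t=n^{-1}\sum_j\mathbb EE_{jt}$ tends to zero, starting from $\bar E_0=0$.

The measure $\mu_{it}$ equals $\Omega_{i,t-1}[H^X_{it}]$ plus $\mathsf D_{i,t-1}$ with $Y_{i,t-1}$ appended, where $\Omega_{i0}=1$ and $\mathsf D_{i0}=0$. Insert this into the definition of $\nu_{jt}$. Testing the second part against $f^\pi$ amounts to testing $\mathsf D_{i,t-1}$ with the tuple $(i,j_t,\dots,j_r)$. By the bounded row sums, these parts contribute at most $C\bar E_{t-1}$ to $\bar E_t$.

With $a=A_{jt}$, the rest of $\mathsf D_{jt}$ is
$$(\hat\omega_j-\omega_j)\Omega_{j,t-1}[H^X_{jt}]-\sum_i\mathsf S_{ij}I_i(\hat\omega_i-\omega_i)\Omega_{i,t-1}[H^X_{it}]+\sum_i\mathsf S_{ij}(1-I_i\omega_i)\Omega_{i,t-1}[H^X_{it}].$$
The first two terms contribute at most $Cn^{-1}\sum_{a,i}\mathbb E|\hat\omega^a_i-\omega^a_i|$. This tends to zero by (9), (6) and the bound on the number of ungrouped units.

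For the third term, fix a tuple. Condition on $\mathcal F_t$, on the complete trajectories of the units in the tuple, and on the time-$t$ actions of the color of $j$ in its group. This fixes $a$, $f^\pi$ and the column $\mathsf S_{\cdot j}$, which is supported on a different color.

The at most $T$ indices $i$ that belong to the tuple contribute at most $C/m$. The others give a sum of at most $pm$ independent centered terms, each bounded by $C/m$. By (8), with $m$ in place of $n$, the supremum of this sum over $\pi$ has conditional mean at most $C\mathcal J(1)/\sqrt m$. By McDiarmid's inequality, it exceeds that bound by $x$ with probability at most $e^{-mx^2/C}$.

This tail bound also holds unconditionally, and there are at most $Tn^T$ tuples. By a union bound, the expected maximum over all tuples is at most
$$C\big(\mathcal J(1)+\sqrt{\log n}\big)/\sqrt m,$$
which tends to zero. This completes the induction.

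**Step 6: Part (b).** We have
$$\mathrm{Mart}_t(\pi)-\mathbb P_n[\rho^\pi_{1:t}\delta_t^\pi]=\frac1n\sum_j\int\varepsilon_t^\pi(O_j,\cdot)\,d\mathsf D_{jt}.$$
Given $\mathcal G_t$, the summands are independent and centered, and they are bounded by $E_{jt}$. Symmetrization, (8) and the concavity of $\mathcal J$ bound the expected supremum by $Cn^{-1/2}\mathcal J(\bar E_t^{1/2})=o(n^{-1/2})$. The right side of (10) is also $o(n^{-1/2})$. Substituting into (4) proves (b). Every bound above is uniform over $\mathcal P$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Step 1: Regret decomposition.** By the definition of $\hat\pi$,
$$J^\star-J(\hat\pi)\le\Delta_\Pi+2\sup_\Pi|\hat J-J|+1/n.$$
Part (a) follows from Theorem 1(a). By Theorem 1(b), part (b) follows once we show that, for large $n$,
$$\mathbb E\sup_\Pi|\mathbb P_n\varphi^\pi|\le c\,C_\star\mathcal J_\star/\sqrt n.\tag{11}$$

**Step 2: Variance.** Let $M_t=R_{\max}\sum_{u\ge t}\gamma^{u-1}$. Then
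$$\eta_g^{-t/2}M_t=R_{\max}\sum_{u\ge t}\eta_g^{(u-t)/2}\,\gamma^{u-1}\eta_g^{-u/2}.$$
Since $\eta_g\le1/2$, Young's convolution inequality gives
$$\sum_t\eta_g^{-t}M_t^2\le(1-\sqrt{\eta_g})^{-2}C_\star^2\le12C_\star^2.$$
Put $\psi^\pi=\varphi^\pi+J(\pi)$. Its terms are orthogonal. The conditional variance of $\gamma^{t-1}\delta^\pi_t$ is at most $M_t^2$, and $\mathbb E(\rho^\pi_{1:t})^2\le\eta_g^{-t}\mathbb E\rho^\pi_{1:t}=\eta_g^{-t}$. Hence
$$\mathbb E(\psi^\pi)^2\le M_1^2+\sum_t\eta_g^{-t}M_t^2\le24C_\star^2.$$

**Step 3: Chaining.** By (2), $\psi^\pi(O)$ is the integral of $\pi_{1:T}$ against a signed measure of total variation at most
$$F(O)=|\mathcal A|^TM_1+2\sum_t|\mathcal A|^{T-t}M_t\Omega_t .$$
We have $\mathbb E\Omega_t^2\le(|\mathcal A|/\eta_g)^t$ and $\sum_t|\mathcal A|^{-t}\le1$. So Cauchy–Schwarz gives $\|F\|_2\le11|\mathcal A|^TC_\star$.

Let $\hat\sigma=\sup_\pi\|\psi^\pi\|_n$. The functions $(\psi^\pi)^2$ are bounded and have $u$-covering numbers at most $\mathcal N(u/C)$. So $\mathbb E\hat\sigma^2\le24C_\star^2+O(n^{-1/2})$, and $\mathbb E\hat\sigma\le5C_\star$ for large $n$. By symmetrization and (8),
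$$\mathbb E\sup_\Pi|\mathbb P_n\varphi^\pi|\le cn^{-1/2}\,\mathbb E\big[\|F\|_n\,\mathcal J(\hat\sigma/\|F\|_n)\big].$$
The map $(x,y)\mapsto y\mathcal J(x/y)$ is concave and nondecreasing in both arguments. Jensen's inequality now gives (11). ∎

**Proof of Corollary 1.** Inequality (11) uses no smoothness. The error of the cross-fitted estimator is $\mathbb P_n\varphi^\pi$, plus a bias, plus $(\mathbb P_n-\mathbb E)(\hat\varphi^\pi-\varphi^\pi)$. Kim et al. (2026, Appendix A) bound the bias by $C\sum_t\|\hat g_t-g_t\|_2\|\hat q_t^\pi-Q_t^\pi\|_2$. They also bound $\|\hat\varphi^\pi-\varphi^\pi\|_2$ by $C$ times the sum of these errors.

So the bias is $o_P(n^{-1/2})$ at the two policies in question. There is also a sequence $r_n\to0$ such that both satisfy $\|\hat\varphi^\pi-\varphi^\pi\|_2\le r_n$ with probability tending to one. Conditionally on the training folds, the argument of Step 3 shows that the last term is $o_P(n^{-1/2})$ uniformly over such policies. The claim follows with $\xi_n=2\sup_\Pi|\mathbb P_n\varphi^\pi|$. ∎

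### A.5 Proof of Theorem 3

Let $f_P^{\bar a}$ be the counterfactual runtime density under $P$. For every $\pi\in\Pi_X$,
$$J_P(\pi)=\sum_{\bar a,\bar r}\int\pi_{1:T}\;\Big(\sum_t\gamma^{t-1}r_t\Big)f_P^{\bar a}(\bar x,\bar r)\,d\bar x.$$
Hence $\sup_{\Pi_X}|J_P-J_{P'}|\le C\max_{\bar a}\|f_P^{\bar a}-f_{P'}^{\bar a}\|_\infty$.

A $C^s$ ball on $[0,1]^{Tk_X}$ has sup-norm metric entropy at most $C\epsilon^{-Tk_X/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\mathcal P_s$ contains an $\epsilon$-net for this distance with log-cardinality at most $C\epsilon^{-Tk_X/s}$.

Let $\Pi_n$ contain one $\epsilon$-optimal runtime policy for each law in the net. Then $\Delta_{\Pi_n}\le\Delta_{\rm RTC}+C\epsilon$ throughout $\mathcal P_s$, and $\mathcal R_n(\Pi_n)\le C(\epsilon^{-Tk_X/s}/n)^{1/2}$. Apply Theorem 2(a) with $\epsilon=n^{-s/(2s+Tk_X)}$. ∎

### A.6 Proof of Theorem 4

Rescale so that $R_{\max}=1$. A reward is then a random sign, determined by its mean. Rewards not mentioned below are independent fair signs. Condition (Sm1) holds because $B$ is large.

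We use the following form of Assouad's lemma. Suppose sample laws indexed by $\sigma\in\{\pm1\}^v$ are within total variation $1/2$ whenever the indices differ in one sign. Then every statistic $\hat p_j\in[0,1]$ satisfies
$$2^{-v}\sum_\sigma\mathbb E_\sigma\big|\hat p_j-\mathbb I[\sigma_j=1]\big|\ge1/4.\tag{12}$$
By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices. The divergence between random signs with means $\mu$ and $-\mu$ is at most $3\mu^2$ for $|\mu|\le1/2$.

**Part (a), Step 1: Design.** Let $t$ attain the minimum in $\theta$. Write $d,\alpha,\beta$ for its parameters, and put $K=|\mathcal A|$. The continuous part of $Z_t$ is $(z,u)\in[0,1]^{d-1}\times[0,1]$, where $u$ is the last coordinate of $U_t$. All state coordinates other than $u$ are independent and uniform. Logging is uniform at all other times.

In this part only, put $M=\lceil n^{1/d}\rceil$ and $m=\lceil\log_2n\rceil+2$. Cut $[0,1]^{d-1}$ into cubes of side $1/M$, and sort them into $2^{d-1}$ classes by the parities of their indices. Take a grid in $[0,1]$ of spacing $h=1/(2^dmM)$, and reserve $2mM$ separate grid points for each class.

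Given $z$, the coordinate $u$ lies among the points reserved for the class of its cube. Call the product of a cube with one of its points a *cell*. Distinct cells are at least $h$ apart. Divide the cells of each cube into $M$ equally likely *blocks*, and label the cells of a block by $(j,\sigma)\in[m]\times\{\pm1\}$. There are $M^d\ge n$ blocks, each of probability $M^{-d}$.

**Step 2: Two priors.** Let $\upsilon$ be a primitive $m$th root of unity, and let $r=1-1/m$. Under the prior $\pm$, each block independently receives a uniformly random solution $\chi$ of $\chi^m=\pm1$. Put
$$w_j=\frac{|1-r\chi\upsilon^j|^2}{(1-r)^2}\ge1,\qquad\bar w=\frac1m\sum_jw_j=(1+r^2)m^2.$$
Let $\epsilon_1=c_0h^\alpha$ and $\epsilon_2=c_0h^\beta$ for a small constant $c_0$. Within a block, define the law on the cell $(j,\sigma)$ by
$$P(\text{cell})=\frac{Kw_j+\sigma\epsilon_1}{2mK\bar w},\qquad g_t(1\mid\text{cell})=\frac{w_j}{Kw_j+\sigma\epsilon_1},\qquad\mathbb E[R_t\mid\text{cell},A_t=1]=\frac{\sigma\epsilon_2}{w_j}.$$
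The other actions share the remaining probability equally and have a constant mean reward $b$.

For $|x|=1$ we have $(1-r^2)/|1-rx|^2=\sum_{l\in\mathbb Z}r^{|l|}x^l$. Averaging this over $x=\chi\upsilon^j$ shows that the counterfactual mean of action 1 in every block is
$$b_\pm=\frac{\epsilon_1\epsilon_2}{K\bar w}\cdot\frac1m\sum_j\frac1{w_j}=\frac{\epsilon_1\epsilon_2}{K\bar w}\cdot\frac{1-r}{1+r}\cdot\frac{1\pm r^m}{1\mp r^m}.$$
Since $r^m\ge1/4$, we have $b_+-b_-\ge\epsilon_1\epsilon_2/(4Km^3)$. Set $b=(b_++b_-)/2$.

**Step 3: The laws belong to $\mathcal P_s$.** At time $t$, the propensities and mean rewards are constant on cells. They differ from global constants by $O(\epsilon_1)$ and $O(\epsilon_2)$ respectively. Extend these differences using smoothed indicators of the $h/3$-neighborhoods of the cells, which are disjoint. The extensions have $C^\alpha$ and $C^\beta$ norms $O(c_0)$. For small $c_0$ this gives (Id3), (Sm2) and (Sm3) at time $t$.

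Given $z$, the counterfactual mean of $R_t$ depends only on the action. So at all other times the law of the runtime future does not depend on the history. For the same reason, the runtime densities are constant in $\bar x$.

**Step 4: The priors are hard to distinguish.** Within a block, the joint probability of any cell, action and reward is affine in $w_j$, and hence affine in $(\chi,\chi^{-1})$. The likelihood of a block with fewer than $m$ observations is therefore a linear combination of the powers $\chi^l$ with $|l|<m$. Averaging over the solutions of $\chi^m=1$, or of $\chi^m=-1$, leaves only the constant term.

So the two mixture laws agree on the event that every block has fewer than $m$ observations. The complement has probability at most
$$M^d\binom nmM^{-dm}\le\frac n{m!}\le\frac12.$$

A runtime policy has value $\gamma^{t-1}\{b\pm\tfrac12(b_+-b_-)p(\pi)\}$. Here $p(\pi)$ is its probability of taking action 1 at time $t$, which is the same under all these laws. The appropriate constant policy is optimal. By (12) with $v=1$, the minimax regret is at least
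$$\gamma^{t-1}(b_+-b_-)/8\ge C^{-1}n^{-\theta}(\log n)^{-C}.$$

**Part (b).** Let $\bar X=(X_1,\dots,X_T)$ be uniform, let $U_t=0$, and let logging be uniform. Put $M=\lceil n^{1/(2s+Tk_X)}\rceil$ and $\epsilon=c_0M^{-s}$. Let $b_j$ be rescaled copies of one smooth bump with values in $[0,1]$, one supported in each of the $M^{Tk_X}$ cubes of side $1/M$. Give $R_T$ the mean $\mathbb I[A_T=1]\,\epsilon\sum_j\sigma_jb_j(\bar X)$.

The perturbation has $C^s$ norm $O(c_0)$ and $s\ge\max_t\beta_t$, so these laws lie in $\mathcal P_s$. Neighboring sample laws have divergence at most $3n\epsilon^2M^{-Tk_X}\le1/2$ for small $c_0$.

Let $p_\pi(\bar x)$ be the probability that $\pi$ ends with action 1 given $\bar X=\bar x$. It does not depend on $\sigma$. The regret of $\pi$ is
$$\gamma^{T-1}\epsilon\sum_j\int b_j\,\big|p_\pi-\mathbb I[\sigma_j=1]\big|\,d\bar x.$$
Applying (12) to the $b_j$-weighted averages of $p_{\tilde\pi}$ gives the lower bound $\epsilon/C$.

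**Part (c).** Draw $j$ uniformly from $[v]$, and set the first coordinates of $X_1$ and $U_1$ to $j/v$. The first coordinate of $U_t$ stays at $j/v$ while all previous actions equal 1, and is 0 afterwards. All other state coordinates are 0. The logger takes action 1 with probability $\eta_g$ and splits the rest equally.

If $A_1=\dots=A_t=1$, give $R_t$ the mean $\sigma_j\mu_t$, where
$$\mu_t=\tau\gamma^{t-1}\eta_g^{-t},\qquad\tau^2=\frac v{6nC_\star^2}.$$
The law of the runtime future depends only on the current state, which lies in a fixed finite set, and it varies by $O(n^{-1/2})$ in total variation. So these laws belong to $\mathcal P$ in both models for large $n$. Neighboring sample laws have divergence at most
$$\frac{3n}v\sum_t\eta_g^t\mu_t^2=\frac12.$$

Let $\Pi$ consist of the $2^v$ policies that choose $A_1\in\{0,1\}$ as a function of $j$ and then always take action 1. Put $\Gamma=\sum_t\gamma^{t-1}\mu_t=C_\star\sqrt{v/(6n)}$.

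For any runtime policy, let $p_{jt}$ be its probability of taking action 1 through time $t$, given $j$, when all rewards are fair. The true probability differs from this by $O(n^{-1/2})$. With $p_j=\Gamma^{-1}\sum_t\gamma^{t-1}\mu_tp_{jt}\in[0,1]$, its regret relative to $\Pi$ is
$$\frac\Gamma v\sum_j\big|p_j-\mathbb I[\sigma_j=1]\big|+O(1/n).$$
By (12), $\mathfrak M_n(\Pi,\mathcal P)\ge\Gamma/4-O(1/n)$. The claim follows because $4\sqrt6<10$. ∎
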